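# Line ownership and uniqueness of the normalized Nash equilibrium in DC microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear-quadratic DC microgrid game of Fu, Cucuzzella, Cenedese, Yu and Scherpen, each line is owned by one of its two end units, and a regulator selects an equilibrium through positive weights. We ask which ownerships leave the regulator free to choose any weights. Let the conductances and cost coefficients vary in a fixed positive range, and let $\eta$ measure the price slope times the total load conductance. We first show that, if the ownership contains no *Wheatstone cycle*, every weight vector selects exactly one equilibrium whenever $\eta$ is below an explicit threshold. The game need not be monotone. Then we prove the converse: given a Wheatstone cycle, suitable data in a fixed range have at least three equilibria for arbitrarily small $\eta$. The weight ratio needed has order $\eta^{-2}$, which is optimal. The threshold is at least exponentially small in the number of units, and such decay is unavoidable. Finally, we show that reassigning one line of the original four-unit test ring destroys a uniqueness guarantee that holds for all weights.

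## I. Introduction

In a DC microgrid, Kirchhoff's laws tie together the decisions of the distributed generation units (DGUs). A trading game on such a grid typically has a continuum of generalized Nash equilibria, and one must be selected before a controller is designed. Fu et al. [1] use Rosen's normalized Nash equilibrium (NNE) [2] and suggest that a higher authority set its weights. They also assign each line to one of its end DGUs, which bears the cost of its current. We call this assignment an *ownership*. With equal weights it has no effect on the NNE. We ask for which ownerships *every* choice of weights selects a single equilibrium.

The related work falls into three groups. The first obtains uniqueness from *monotonicity* of the weighted pseudo-gradient [1], [2]. Weighted equilibria are used to explore the equilibrium set [3] and to select fair equilibria [4], and [4] points out that monotonicity may fail for some weights. In the present game it fails for some weights on every non-complete graph (Remark 1). The second group gives *topological* conditions for uniqueness in routing games [5], [6], where neither weights nor ownership appear. The third shows that *weighted least-squares* solutions are bounded independently of the weights [7]–[10]. The closest result is that of Forsgren and Sporre [10], who allow nonnegative combinations of fixed semidefinite weight matrices. These bounds concern a fixed data matrix, whereas ours varies with the line conductances.

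We determine exactly when the bound, and with it uniqueness for all weights at small coupling, is uniform over ranges of parameters. The condition depends only on the graph and on who owns the lines.

Section II states the model and the question. Section III reduces the game to a scalar equation and derives a weight-independent estimate. Section IV proves the characterization and designs ownerships. Section V treats the test data of [1], and Section VI concludes.

**Notations:** $\operatorname{col}$ stacks vectors, $e_i$ is a coordinate vector, and $\mathbf 1_K$ is the indicator vector of $K$. Norms without a subscript are Euclidean or spectral, and $\|x\|_A^2=x^\top Ax$.

## II. Model description

We use the steady-state model of [1]. The grid is a connected simple graph with $n\ge2$ nodes and maximum degree $d$. Line $ij$ has conductance $c_{ij}$. DGU $i$ has filter resistance $R_i$, load conductance $y_i$ and current load $I_{L,i}$. We write $i\to j$ if DGU $i$ owns line $ij$, and set $O_i=\{j:i\to j\}$.

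Let $G$ be the weighted Laplacian plus $\operatorname{diag}\{y_i\}$. The voltages $V$ determine the generated currents, line currents and inputs:
$$I=GV+I_L,\qquad I_{ij}=c_{ij}(V_i-V_j),\qquad u_i=V_i+R_iI_i. \tag{1}$$
In particular, $\sum_iI_i=y^\top V+\mathbf 1^\top I_L$. Finite upper and lower limits on each $V_i$ and $I_{ij}$ define a polytope $P$ of voltages, which does not depend on $I_L$.

DGU $i$ has state $x_i=\operatorname{col}\{I_i,V_i,(I_{ij})_{j\in O_i}\}$ and cost
$$f_i=f_{1,i}-\Big(l-p_r\sum_jI_j\Big)V_i^rI_i,\qquad f_{1,i}=\frac{\alpha_{u_i}}2(u_i-u_i^r)^2+\frac12\|x_i-x_i^r\|_{A_i}^2 .$$
Here $A_i=\operatorname{diag}\{\alpha_{I_i},\alpha_{V_i},(\alpha_{ij})_{j\in O_i}\}$, and the superscript $r$ marks references. Put $\pi_i=p_rV_i^r$ and define the *coupling*
$$\eta=\|\pi\|\,\|y\|_1 .$$

**Assumption 1 (Parameter range).** The polytope $P$ is nonempty. For a given $\Lambda\ge1$, all $c_{ij}$ and all coefficients $\alpha$ lie in $[1/\Lambda,\Lambda]$, and all $R_i,y_i,\pi_i$ lie in $(0,\Lambda]$.

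As in [1], [3], we describe the NNE by a variational inequality.

**Definition 1 (Normalized Nash equilibrium).** For $r>0$, let $F_r=\operatorname{col}\{r_i\nabla_{(u_i,x_i)}f_i\}$. A feasible $z^*=(u^*,x^*)$ is an NNE for $r$ if $\langle F_r(z^*),z-z^*\rangle\ge0$ for every feasible $z$. The *weight ratio* is $\rho=\max_ir_i/\min_ir_i$.

**Definition 2 (Robust ownership).** An ownership is *robust* if for every $\Lambda$ there is $\eta_0>0$ such that every game satisfying Assumption 1 and $\eta<\eta_0$ has exactly one NNE for each $r>0$.

**Definition 3 (Wheatstone cycle).** A *Wheatstone cycle* is a cycle $C$ of the undirected graph with a nonempty set $S$ of its nodes such that

- $|S|$ is even, and no two nodes of $S$ are consecutive on $C$;
- no DGU in $S$ owns a line to a node of $C\setminus S$, chords included.

The smallest example is a ring of four DGUs in which two opposite DGUs own all the lines.

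## III. Problem analysis

We first freeze the total current at a value $s$, a standard device for Cournot games [11]. Let $V(s)$ minimize over $P$ the strongly convex function
$$J(V,s)=\sum_ir_i\Big(f_{1,i}-lV_i^rI_i+\frac{\pi_i}2I_i^2+\pi_isI_i\Big),$$
with (1) substituted. When $s=\sum_iI_i$, its optimality condition is exactly Definition 1. Hence the NNEs correspond bijectively to the fixed points of the bounded function
$$\Phi(s)=y^\top V(s)+\mathbf 1^\top I_L .$$

A *pattern* is a matrix $U=[\mathbf 1_{K_1},\dots,\mathbf 1_{K_k}]$ whose *clusters* $K_1,\dots,K_k$ are disjoint connected node sets. They need not cover all nodes, and $k=0$ is allowed. The directions $v$ of a face of $P$ are defined by equations $v_i=0$ at nodes and $v_i=v_j$ on lines, so they form the range of a pattern.

For a voltage increment $v$, write $\iota_i=(Gv)_i$ and $\iota_{ij}=c_{ij}(v_i-v_j)$. With $\hat\alpha_i=\alpha_{I_i}+\pi_i$, define
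$$\psi_i(v)=\hat\alpha_i\Big(\iota_i+\frac{\pi_i}{\hat\alpha_i}\Big)^2+\alpha_{V_i}v_i^2+\alpha_{u_i}(v_i+R_i\iota_i)^2+\sum_{j\in O_i}\alpha_{ij}\iota_{ij}^2 .$$
Let $v^U$ minimize $\sum_ir_i\psi_i$ over the range of $U$, and put $\sigma_U=y^\top v^U$. Completing the square shows that $v^U$ is the derivative in $s$ of the minimizer of $J$ on any translate of this range. It does not depend on the limits, $u^r$ or $l$.

**Proposition 1 (Slope test).** Let Assumption 1 hold and fix $r>0$.

(a) If $\sigma_U<1$ for every pattern, there is exactly one NNE.

(b) If $\sigma_U>1$ for some pattern, then the limits, $u^r$ and $l$ can be chosen so that there are at least three NNEs, $P$ has nonempty interior, and the price is positive on $P$.

*Proof.* (a) The minimizer of $J$ over $P$ is the projection, in a fixed metric, of an affine function of $(s,I_L)$. It is therefore continuous. It also minimizes $J$ on the affine hull of the smallest face containing it. Thus it is a continuous selection from finitely many affine maps of $(s,I_L)$, and is piecewise affine along every segment.

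In particular, the slopes of $\Phi$ are among the $\sigma_U$. So $\Phi(s)-s$ decreases strictly from $+\infty$ to $-\infty$.

(b) Fix $V^0$ with distinct positive entries and put $s^0=y^\top V^0+\mathbf 1^\top I_L$. Choose the limits so that $V^0$ is feasible and exactly the following are active: the upper voltage limit at each node outside the clusters, and one current limit on each line of a spanning tree of each cluster. The active normals are independent, so $P$ has nonempty interior. Their orthogonal complement is the range of $U$. Take $l$ large enough to make the price positive on $P$.

With $R=\operatorname{diag}\{R_i\}$, the gradient of $J$ depends on $u^r$ through the invertible matrix $-(R^{-1}+G)R\operatorname{diag}\{r_i\alpha_{u_i}\}$. We can therefore choose $u^r$ so that $V(s^0)=V^0$ with all active multipliers equal to one. They remain positive for $s$ near $s^0$, where consequently
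$$\Phi(s)-s=(\sigma_U-1)(s-s^0).$$
Since $\Phi$ is continuous and bounded, it has another fixed point on each side of $s^0$. ∎

Let $Q_i$ be the Hessian in $x_i$ of the $i$-th bracket of $J$, after substituting $u_i=V_i+R_iI_i$.

**Remark 1.** Suppose that $P$ has nonempty interior and that $i,j$ are distinct nonadjacent nodes. For two feasible points with voltage difference $v$ and state differences $\delta x_a$, the monotonicity form of $F_r$ is
$$\sum_ar_a\big(\|\delta x_a\|_{Q_a}^2+\pi_a\iota_a\,y^\top v\big).$$
In the direction $v=e_i-te_j$, the quantities $\delta x_i$ and $\iota_i=G_{ii}>0$ do not depend on $t$. The $i$-th term is thus negative for large $t$, and it dominates for large $r_i$. So monotonicity fails for some weights, however small $\eta$ is.

We now bound the slopes independently of $r$. Let $N$ be the matrix with row blocks
$$N_iv=\operatorname{col}\{v_i,\ (v_j)_{j\in O_i},\ w_i\},\qquad w_i=\sum_{j\to i}c_{ij}v_j .$$
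We call $w_i$ a *flow row* and the others *voltage rows*.

For a pattern with $k\ge1$ clusters, $X=NU$ has rank $k$. The *type* of a set of $k$ rows is the vector $\tau$ counting its rows in each block. Let $\omega_\tau$ be the vector of the $k\times k$ minors of $X$ of type $\tau$. Let $\Delta>0$ be the least nonzero value of $\|\omega_\tau\|$ over all patterns and types. It depends only on the conductances and the ownership. Set
$$\Theta=(d+1)\Lambda,\qquad \Gamma=\Theta^{12n}/\Delta .$$

**Proposition 2 (Weight-independent estimate).** Under Assumption 1, for every $r>0$, a change $(\delta s,\delta I_L)$ moves the minimizer of $J$ over $P$ by
$$\|\delta V\|_\infty\le\Gamma\big(\|\pi\|\,|\delta s|+\|\delta I_L\|\big). \tag{2}$$

The proof is a block version of the determinant argument for weighted least squares [9], [10].

*Proof.* By piecewise affinity, it suffices to treat minimization on the affine hull of one face, with a pattern $U$ having $k\ge1$.

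The state increment of DGU $i$ caused by $v$ is $T_iN_iv$, where the square matrix $T_i$ keeps $v_i$ and computes
$$\iota_i=G_{ii}v_i-\sum_{j\in O_i}c_{ij}v_j-w_i,\qquad \iota_{ij}=c_{ij}(v_i-v_j).$$
Its inverse is given by
$$v_j=v_i-\frac{\iota_{ij}}{c_{ij}},\qquad w_i=\Big(y_i+\sum_{j\to i}c_{ij}\Big)v_i+\sum_{j\in O_i}\iota_{ij}-\iota_i .$$
Both squared Frobenius norms are at most $\Theta^2+(3d+2)\Lambda^2\le4\Theta^2$. The eigenvalues of $Q_i$ lie in $[1/\Lambda,4\Lambda^3]$. Hence those of all $D_i=T_i^\top Q_iT_i$ lie in one interval $[\mu,\mu']$ with $\mu'/\mu=64\Lambda^4\Theta^4\le\Theta^{10}$, where we use $\Theta\ge2\Lambda\ge2$.

We have $\delta V=U\xi$, where $\xi$ minimizes $\|X\xi-g\|_D^2$ with $D=\operatorname{diag}\{r_iD_i\}$ and
$$g_i=-T_i^{-1}\big(\delta I_{L,i}\,e_1+\pi_i\,\delta s\,Q_i^{-1}e_1\big).$$
Thus $\|g\|\le\Theta^2(\|\pi\||\delta s|+\|\delta I_L\|)$.

Let $X'$ be $X$ with column $j$ replaced by $g$, and let $\omega'$ be its vector of maximal minors. Cramer's rule gives $\xi_j=\det(X^\top DX')/\det(X^\top DX)$.

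The matrix of $k\times k$ minors of $D$ is block diagonal with respect to types. Its block $\tau$ is $r^\tau D_\tau$, where $r^\tau=\prod_ir_i^{\tau_i}$ and $D_\tau$ is symmetric with eigenvalues in $[\mu^k,(\mu')^k]$. The Cauchy–Binet formula yields
$$|\xi_j|=\frac{\big|\sum_\tau r^\tau\omega_\tau^\top D_\tau\omega'_\tau\big|}{\sum_\tau r^\tau\omega_\tau^\top D_\tau\omega_\tau}\le\Theta^{10k}\,\|\omega'\|\,\frac{\sum_\tau r^\tau\|\omega_\tau\|}{\sum_\tau r^\tau\|\omega_\tau\|^2}\le\frac{\Theta^{10n}\|\omega'\|}{\Delta}.$$
Each column of $N$ has $1$-norm at most $\Theta$, so $\|N\mathbf 1_K\|\le|K|\Theta\le\Theta^{|K|}$. Hadamard's inequality gives $\|\omega'\|\le\Theta^n\|g\|$. Since $11n+2\le12n$, we obtain (2). ∎

## IV. Ownership design and analysis

The quantity $\Delta$ may become arbitrarily small within a fixed range of conductances, through cancellation in determinants. Cancellation is governed by cycle parity, as in the theory of sign-solvable systems [12]. An exchange of rows shows that the only cycles that matter are Wheatstone cycles.

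**Proposition 3 (No cancellation).** Under Assumption 1, if there is no Wheatstone cycle, then $\Delta\ge\Lambda^{-n}$.

*Proof.* The entries of $X=NU$ are nonnegative, and the nonzero ones are at least $1/\Lambda$. A voltage row has at most one nonzero entry.

Let $\omega_\tau\ne0$. Then some row set of type $\tau$ can be perfectly matched to the columns along nonzero entries. Among such sets choose $B$ with the fewest flow rows. We claim that all nonzero terms of $\det X_B$ have the same sign. This gives $\|\omega_\tau\|\ge|\det X_B|\ge\Lambda^{-n}$.

Otherwise, two perfect matchings differ by an odd permutation, which has a cycle of even length $t$. The rows in this cycle have at least two nonzero entries, so they are flow rows. After relabelling, we get an alternating cycle
$$w_{i_1},K_1,w_{i_2},K_2,\dots,w_{i_t},K_t$$
in the bipartite graph of rows and columns.

Suppose that some $K_b$ in this cycle contains a node $j\in\{i_a\}\cup O_{i_a}$. Block $i_a$ then has a voltage row $v_j$ supported on column $K_b$. This row is not in $B$, since both matchings assign $K_b$ to a flow row.

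Replace $w_{i_a}$ by this row and match it to $K_b$. Deleting one row and one column from the alternating cycle leaves paths with even numbers of vertices, which can be perfectly matched. Outside the cycle, keep the old matching. The new row set has type $\tau$ and fewer flow rows, a contradiction.

Hence $K_1,\dots,K_t$ avoid $S=\{i_1,\dots,i_t\}$ and all the sets $O_{i_a}$. Inside each connected set $K_a$, join a neighbour of $i_a$ to a neighbour of $i_{a+1}$ by a path, with indices modulo $t$. These paths and $S$ form a Wheatstone cycle, contrary to the hypothesis. ∎

**Theorem 1 (Uniqueness for all weights).** Let Assumption 1 hold and let $\Gamma\eta<1$. Then, for every $r>0$, there is exactly one NNE, and $\Phi$ is a contraction with factor $\Gamma\eta$. Under a change of current loads, the equilibrium voltages satisfy
$$\|\delta V^*\|_\infty\le\frac{\Gamma(1+n\Lambda)}{1-\Gamma\eta}\,\|\delta I_L\| .$$
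If there is no Wheatstone cycle, then $\Gamma\le((d+1)\Lambda)^{13n}$.

*Proof.* By (2), $|\delta\Phi|\le\|y\|_1\|\delta V\|_\infty\le\Gamma\eta|\delta s|$. For the load estimate, insert $|\delta s|\le\|y\|_1\|\delta V^*\|_\infty+\sqrt n\|\delta I_L\|$ into (2) and use $\|\pi\|\le\sqrt n\Lambda$. The last claim follows from Proposition 3. ∎

For the converse, consider a node set $S$ and a pattern whose clusters avoid $S$ and all $O_i$ with $i\in S$. Give weight $\rho\ge1$ to the DGUs of $S$ and weight one to the others. For $i\in S$, put
$$W_{ib}=\sum_{j\in K_b}c_{ij},\qquad m_i=\hat\alpha_i+\alpha_{u_i}R_i^2,\qquad \kappa_i=\frac{\pi_i}{m_i},$$
where $c_{ij}=0$ for absent lines. Let $M=\operatorname{diag}\{m_i\}$.

If $v=U\xi$ and $i\in S$, then $v_i=0$, the current increments on the lines owned by $i$ vanish, and $\iota_i=-(W\xi)_i$. Up to a constant,
$$\sum_ir_i\psi_i(U\xi)=\rho\|W\xi-\kappa\|_M^2+\xi^\top H\xi-2h^\top\xi . \tag{3}$$
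The terms $H$ and $h$ come from the DGUs outside $S$ and depend continuously on the data. The voltage costs give $H\succ0$, also at $y=0$. If $W$ is invertible, it follows that
$$\lim_{\rho\to\infty}\sigma_U=y^\top UW^{-1}\kappa . \tag{4}$$

**Theorem 2 (Sharp weight ratio).**

(a) Under Assumption 1, for any ownership, the NNE is unique whenever $\rho<(\Lambda\eta)^{-2}$.

(b) If the ownership has a Wheatstone cycle, there are constants $\Lambda,C_0,\eta_1$ with the following property. For every $\eta\in(0,\eta_1)$, some game satisfying Assumption 1 has coupling $\eta$ and at least three NNEs for a weight vector with $\rho\le C_0\eta^{-2}$. Its polytope $P$ has nonempty interior, and the price is positive on $P$.

*Proof.* (a) Comparing $v^U$ with $0$ gives
$$\frac{\min_i r_i}{\Lambda}\|v^U\|^2\le\sum_ir_i\psi_i(0)\le\Lambda\|\pi\|^2\max_ir_i .$$
Hence $|\sigma_U|\le\Lambda\eta\sqrt\rho<1$, and Proposition 1(a) applies.

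(b) Let $(C,S)$ be a Wheatstone cycle, and take the $|S|$ paths of $C\setminus S$ as clusters.

*Balancing the cycle.* The cycle provides two perfect matchings of $W$. They have opposite signs because $|S|$ is even. Making the conductances of either matching large shows that $\det W$ takes both signs at positive conductances.

Choose two conductance vectors giving opposite signs. Perturb them so that no vector obtained by mixing their coordinates is a zero of $\det W$, and pass from one to the other one coordinate at a time. Each conductance enters at most one entry of $W$, so the determinant is affine along each step.

At a sign change we find positive conductances $c^0$ with singular matrix $W_0$, and a line entering an entry $(a,b)$ with nonzero cofactor. Thus $W_0$ has corank one, and its left and right null vectors can be normalized by $\zeta_a=\xi^0_b=1$.

*Choosing the data.* Set all $R_i$, $\pi_i$ and cost coefficients to one, except that $\alpha_{I_a}\in\{1,2\}$ is chosen to make $\zeta^\top\kappa\ne0$. Let $H_0$ be $H$ at $c=c^0$, $y=0$, and define
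$$\beta=\frac{\zeta^\top\kappa}{1+\|\xi^0\|_{H_0}^2\|\zeta\|_{M^{-1}}^2}\ne0 .$$
Since $U\xi^0$ has a positive entry, there is $\bar y>0$ with $\bar y^\top U\xi^0=2/|\beta|$. For small $\delta$ with the sign of $\beta$, add $\delta$ to the conductance of the chosen line and set
$$y=|\delta|\bar y,\qquad \rho=\delta^{-2}.$$
These data lie in a fixed range $\Lambda$. Also $\eta=|\delta|\sqrt n\|\bar y\|_1$, so $\rho\eta^2$ is constant.

*Computing the slope.* Let $\xi$ minimize (3), and put $z=W\xi-\kappa$. Comparison with $\xi=0$ shows that $z$ and the product $\delta\,\xi$ stay bounded as $\delta\to0$. The definition of $z$ and stationarity read
$$W_0\xi+\delta\,\xi_be_a-\kappa=z,\qquad W_0^\top Mz+\delta\,(Mz)_ae_b+\delta^2(H\xi-h)=0 .$$
The first equation multiplied by $\delta$, together with the second, shows that every limit point of $(\delta\,\xi,Mz)$ has the form $(\beta'\xi^0,\gamma\zeta)$. Multiply the first equation by $\zeta^\top$ and the second by $(\xi^0)^\top/\delta$. In the limit,
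$$\beta'-\zeta^\top\kappa=\gamma\|\zeta\|_{M^{-1}}^2,\qquad \gamma+\beta'\|\xi^0\|_{H_0}^2=0 .$$
Hence $\beta'=\beta$, and $\sigma_U=|\delta|\bar y^\top U\xi\to2$. Proposition 1(b) completes the proof. ∎

**Theorem 3 (Characterization and design).** An ownership is robust if and only if it has no Wheatstone cycle. In particular:

(a) All ownerships of a graph are robust if and only if it has no cycle of length at least four.

(b) An ownership of a ring is robust if and only if at most one DGU owns no line.

(c) Every graph without a $K_4$ minor has a robust ownership.

(d) The complete graph on $n$ nodes has a robust ownership if and only if $n\le7$.

*Proof.* The equivalence follows from Theorems 1 and 2(b).

(a) A Wheatstone cycle has length at least four. Conversely, on any such long cycle, choose two nonconsecutive nodes and let them own no line, except possibly the line joining them.

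(b) The nodes of $S$ own neither of their lines. Conversely, two DGUs that own no line are nonadjacent and form a suitable $S$.

(c) Each block of such a graph is a two-terminal series-parallel network [13]. Orient it from one terminal to the other, following its series and parallel compositions. By induction, every path between the terminals is directed, and every cycle consists of two directed paths with common endpoints. So only one node of each cycle owns neither of its lines on that cycle.

(d) In a complete graph, every node of $C\setminus S$ owns its lines to all of $S$. Thus a Wheatstone cycle exists exactly when $|O_i\cap O_j|\ge2$ for some $i\ne j$. If there is none, counting pairs and using convexity gives
$$\frac{n(n-1)(n-3)}8\le\sum_i\binom{|O_i|}2\le\binom n2,$$
so $n\le7$. For $n=7$, the sets $O_i=i+\{1,2,4\}\pmod 7$ define an ownership and meet pairwise in one node. Deleting nodes covers smaller $n$. ∎

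**Remark 2.** By Theorem 1, each fixed set of conductances has a positive threshold, even with a Wheatstone cycle. What fails is uniformity near balance. On a ring with two DGUs owning no line, equal conductances already make $W$ singular, so nearly identical cables suffice for Theorem 2(b).

## V. Case study

The general threshold is conservative, so we treat the test ring of [1] directly. Its ownership is $1\to2$, $1\to4$, $2\to3$, $3\to4$, and its line resistances lie between $50$ and $80$ mΩ. Its initial loads give $y=(1/16,1/50,1/16,1/20)$, so $\|y\|_1=0.195$.

We take $p_r=0.01$, hence $\pi_i=3.8$. The values $p_r=5$, $l=0.01$ printed in [1] violate its price assumption and appear to be interchanged. The tabulated data satisfy
$$\hat\alpha_i\in[14.09,14.5],\quad \alpha_{V_i}\le1,\quad\alpha_{u_i}\le2,\quad \alpha_{V_i}+\alpha_{u_i}\ge1.76,\quad\alpha_{ij}\in[1.19,1.5],$$
with $R_i\le0.02$ and $R_4=0.015$. For these data, Assumption 3 of [1] forces $\rho<5$.

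**Proposition 4 (The test ring).** Fix these values of $y$, $\pi$, $R_i$ and the cost coefficients.

(a) With the ownership of [1], the NNE is unique for all weights, all line resistances in $[50,80]$ mΩ, all $u^r$ and $l$, and all limits with $P\neq\emptyset$.

(b) Statement (a) becomes false if line $23$ is reassigned to DGU 3.

*Proof.* (a) Fix a pattern and write $v=v^U$. If $\psi_i(v)\le t^2$, then
$$|\iota_i|\le0.27(1+t),\qquad|\iota_{ij}|\le0.92t\ \ (j\in O_i),\qquad|v_i|\le0.754t+0.02|\iota_i| . \tag{5}$$
Let $i$ have the largest weight. Then $\psi_i(v)\le\sum_j\psi_j(0)\le2.03^2$, so $|\iota_i|\le0.82$ and $|v_i|\le1.55$.

*Case 1: both lines at $i$ have current increments of size at most $2.8$.* This holds whenever $i\ne4$, by (5) and the current balance. The neighbours $k$ of $i$ then satisfy $|v_k|\le1.78$.

Let $j$ be the node opposite to $i$. Unless $\{j\}$ is a cluster, $v_j$ is zero or equals a neighbouring value. If $\{j\}$ is a cluster and $v_j>2.5$, both of its lines carry at least $9$ away from $j$. Then $\iota_j>18$, and $\iota_k<-6$ for both neighbours. Lowering $v_j$ decreases $\psi_j$ and both $\psi_k$ and leaves $\psi_i$ unchanged, contradicting optimality. The same argument with reversed signs excludes $v_j<-2.5$. Hence $\|v\|_\infty\le2.5$.

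*Case 2: otherwise.* Now $i=4$. Some cluster $K$ contains node 1 or 3 but not node 4. If not, then $v_1,v_3\in\{0,v_4\}$, and both line increments at node 4 would be bounded by $|\iota_4|$.

Minimize $\psi_4$ as a function of $(v_4,\iota_4)$, imposing $v_4=0$ if node 4 is in no cluster. The minimizer has $|\iota_4|\le0.27$ and $|v_4|\le0.0041$. It is realized by some $v'$ in the range of $U$, supported on $K$ and the cluster of node 4. Its value on $K$ has size at most $0.08(0.27+0.0041\cdot40.05)<0.035$. The line increments of $v'$ are at most $0.8$ and its node increments at most $1.61$, so $\sum_{j\ne4}\psi_j(v')\le160$.

Since $\psi_4(v)\ge\psi_4(v')$, the DGU $k\ne4$ of largest weight has $\psi_k(v)\le160<12.7^2$. By (5) and the current balance, both of its lines carry at most $16$ and have voltage differences at most $1.28$. Also $|\iota_{41}+\iota_{43}|\le0.9$.

If $k\in\{1,3\}$, these bounds put every $v_j$ within $2.56$ of $v_4$. If $k=2$, then $v_1,v_2,v_3$ lie in an interval of length $2.56$, and $v_4$ is within $0.04$ of a convex combination of $v_1$ and $v_3$. Hence $\|v\|_\infty\le4.15$.

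In both cases $|\sigma_U|\le0.195\cdot4.15<1$, and Proposition 1(a) applies.

(b) Now DGUs 2 and 4 own no line. Take $S=\{2,4\}$, $U=[e_1,e_3]$ and
$$W=\begin{bmatrix}c_{12}&c_{23}\\c_{14}&c_{34}\end{bmatrix}=\begin{bmatrix}20&16\\16&12.8005\end{bmatrix}.$$
All resistances are in the stated range, and $\det W=0.01$. The data of [1] give $\kappa_2<0.264$ and $\kappa_4>0.267$. The limit (4) equals $(4\kappa_4-3.1995\kappa_2)/0.16>1.39$. For large $\rho$, Proposition 1(b) provides limits, $u^r$ and $l$ with at least three NNEs. ∎

**Remark 3.** Exponential decay of the threshold cannot be avoided, even on radial grids. Take a path of $n=2k$ identical DGUs, with $k$ odd and load conductance $y_0$. Let the even nodes own all lines, and let the resistances alternate as $R_0,R_0/q,R_0,\dots$ with $q>1$. Let $S$ be the odd nodes, and take the even nodes as singleton clusters.

The equation $W\xi=\kappa$ becomes $\xi_j=\kappa_1R_0-q\xi_{j-1}$ with $\xi_0=0$. The limit (4) is therefore
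$$\frac{y_0\kappa_1R_0}{1+q}\Big(k+\frac{q(1+q^k)}{1+q}\Big).$$
So Proposition 1(b) applies at a coupling of order $n^{3/2}q^{-n/2}$. For 38 copies of DGU 1 of [1] and lines of $80$ and $50$ mΩ, the limit already exceeds two.

## VI. Conclusion

For the game of [1], uniqueness of the NNE for all weights holds at small coupling, uniformly over parameter ranges, exactly when the ownership has no Wheatstone cycle. With such a cycle and a wide enough range, the weight ratio that can be guaranteed has order $\eta^{-2}$. These results concern equilibria and the iteration $s\mapsto\Phi(s)$. Convergence of the continuous-time controller of [1] for arbitrary weights is not addressed here.
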